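\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\pd}{\partial}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\vf}{\varphi}
\newcommand{\tC}{\widetilde C}

\begin{document}

\title[Concentration in spaces of finite cotype]{A short proof of measure concentration on the Hamming cube for spaces of finite cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Borichev and Volberg proved a dimension-free Gaussian concentration inequality for functions on the Hamming cube that take values in a Banach space of finite cotype and have pointwise bounded Rademacher gradient. We give a short self-contained proof. It uses one elementary identity twice, and needs no log-Sobolev inequality and no differential inequality.
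\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Pisier \cite{P} estimated a vector-valued function on the cube by a Rademacher sum of its partial derivatives. Ivanisvili, van Handel and Volberg \cite{IVHV} showed that this estimate is dimension-free exactly in the spaces of finite cotype, and Borichev and Volberg \cite{BV} deduced Gaussian concentration in those spaces. This note gives a direct proof of the last result. For the scalar theory see \cite{L}.

\medskip

Let $\Om_2^n=\{-1,1\}^n$, with the uniform measure. We identify a function on $\Om_2^n$ with its multilinear extension to $\bR^n$, so that $\bE f=f(0)$. If $x^{(i)}$ is the point $x\in\Om_2^n$ with the $i$-th sign reversed, then
$$
D_if(x):=\frac{f(x)-f(x^{(i)})}2=x_i\pd_if(x).
$$
The letters $\delta_i,\eps_j$ stand for independent uniform signs.

Throughout, $E\neq\{0\}$ is a Banach space (regarded as real) of cotype $Q\in[2,\infty)$. Its cotype constant $C(E)\ge1$ is the best constant in
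\begin{equation}
\label{cotype}
\Big(\sum_j\|z_j\|^Q\Big)^{1/Q}\le C(E)\Big(\bE_\eps\Big\|\sum_j\eps_jz_j\Big\|^2\Big)^{1/2}
\end{equation}
for finite families $z_j\in E$. Another common convention has the $L^Q$ norm in place of the $L^2$ norm on the right. We write $\tC(E)$ for the resulting constant, so $\tC(E)\le C(E)$.

\section{Main ideas}
\label{idea}

Here is the main theorem of \cite{BV}, with explicit constants for both conventions.

\begin{thm}
\label{main}
Let $E$ have cotype $Q<\infty$, and let $f:\Om_2^n\to E$ satisfy
\begin{equation}
\label{lip}
\bE_\delta\Big\|\sum_{i=1}^n\delta_iD_if(x)\Big\|^2\le1\quad\text{for all }x\in\Om_2^n.
\end{equation}
Then
$$
\bE\, e^{\frac1{4e}\|f-\bE f\|^2}\le e^{13\,C(E)^2Q^2}\le e^{468\,\tC(E)^2Q^2}.
$$
\end{thm}

We apply the fundamental theorem of calculus on the segment from $0$ to $x$, first to $f$ and then to $g=\|f-\bE f\|$. The first application gives $\bE g\le\sqrt2\,C(E)Q$. The second gives
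$$
\bE\big[(g-\bE g)\vf(g)\big]\le4\,\bE\vf'(g)
$$
for convex increasing $\vf$. We take for $\vf$ the function that we want to integrate, $\vf(t)=e^{t^2/4e}$. The right hand side is then absorbed by the left hand side, and the theorem follows.

\begin{rem}
Several ingredients are borrowed. Formula \eqref{first} below, summed over $i$, is equivalent to Lemma 2.2 of Areshidze \cite{A2}. In \cite{A1}, \cite{A2} such formulas replace the heat kernel formula of \cite{IVHV} in questions about type; see also the earlier martingale argument of \cite{HN}. Applying cotype to disjoint blocks is the idea behind the contraction principle of Maurey and Pisier \cite{MP}, \cite{P}. The use of covariance in place of entropy comes from \cite{BGH}, \cite{HP}, \cite{Ch}. The one-sided gradient $M$ is Talagrand's \cite{T}, and it was applied to the norm of a vector-valued function in \cite{CE} and \cite{BV}.
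\end{rem}

\begin{rem}
Condition \eqref{lip} is the one under which the theorem is proved in \cite{BV}. That paper also mentions the condition $\sum_i\|D_if\|^2\le1$, which would not be enough: take $f(x)=x/\sqrt n$ in the cotype $2$ space $\ell^1$.
\end{rem}

\section{Combining two forms of one identity}
\label{proof}

For a scalar or vector-valued function $h$ and $x\in\Om_2^n$ we have
\begin{equation}
\label{ftc}
h(x)-\bE h=\sum_{i=1}^nR_ih(x),\qquad R_ih(x):=\int_0^1x_i\,(\pd_ih)\big((1-s)x\big)\,ds.
\end{equation}
Fix $s$ and $x$. Let $S\subset\{1,\dots,n\}$ contain each index independently with probability $s$, and let $y$ be obtained from $x$ by replacing the coordinates in $S$ with new independent uniform signs. Write $\bE_{s,x}$ for the average over $(S,y)$. The $y_i$ are independent with means $(1-s)x_i$, so multilinearity gives $(\pd_ih)((1-s)x)=\bE_{s,x}\,\pd_ih(y)$.

Now $\pd_ih(y)$ does not involve the $i$-th coordinate. It is therefore independent of the event $\{i\in S\}$, of probability $s$, and also of the event $\{y_i=x_i\}$, of probability $1-s/2$. This gives two formulas:
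\begin{align}
R_ih(x)&=\int_0^1\bE_{s,x}\big[\one_{\{i\in S\}}\,x_i\pd_ih(y)\big]\,\frac{ds}s,\label{first}\\
R_ih(x)&=\int_0^1\bE_{s,x}\big[\one_{\{y_i=x_i\}}\,D_ih(y)\big]\,\frac{ds}{1-s/2}.\label{second}
\end{align}
The first one controls the mean.

\begin{prop}
\label{mean}
If $f:\Om_2^n\to E$ satisfies \eqref{lip}, then
$$
\bE\|f-\bE f\|\le\sqrt2\,C(E)Q.
$$
\end{prop}

\begin{proof}
We first show that if $v_i\in E$ and $\bE\|\sum_i\delta_iv_i\|^2\le1$, then
\begin{equation}
\label{sparse}
\bE_{S,\delta}\Big\|\sum_{i\in S}\delta_iv_i\Big\|\le C(E)(2s)^{1/Q},\qquad 0<s\le1.
\end{equation}
Let $k=\lfloor1/s\rfloor\ge1/(2s)$. Put the indices independently into blocks $S_0,S_1,\dots,S_k$, with probabilities $1-ks,s,\dots,s$, and set $Z_j=\sum_{i\in S_j}\delta_iv_i$. Each of $S_1,\dots,S_k$ is distributed as $S$, and $\sum_{j=0}^k\eps_jZ_j$ is distributed as $\sum_i\delta_iv_i$. By H\"older's inequality and \eqref{cotype},
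$$
\bE\|Z_1\|=\frac1k\,\bE\sum_{j=1}^k\|Z_j\|\le k^{-1/Q}\,\bE\Big(\sum_{j=0}^k\|Z_j\|^Q\Big)^{1/Q}\le C(E)k^{-1/Q}.
$$
This proves \eqref{sparse}.

Now let $x$ be uniform. Given $S$, the point $y$ is uniform, and $(x_i)_{i\in S}$ are uniform signs independent of $y$ and of each other. Hence \eqref{ftc} and \eqref{first} give
$$
\bE\|f-\bE f\|\le\int_0^1\bE_y\bE_{S,\delta}\Big\|\sum_{i\in S}\delta_i\pd_if(y)\Big\|\,\frac{ds}s,
$$
with $y,S,\delta$ independent. By \eqref{lip} we may apply \eqref{sparse} to $v_i=\pd_if(y)=\pm D_if(y)$, and $\int_0^1(2s)^{1/Q}\frac{ds}s=2^{1/Q}Q\le\sqrt2\,Q$.
\end{proof}

The second formula controls the tail. For a real function $g$ put
$$
Mg=\Big(\sum_{i=1}^n(D_ig)_+^2\Big)^{1/2}.
$$

\begin{prop}
\label{cov}
Let $g\ge0$ and $Mg\le1$ on $\Om_2^n$, and let $\vf\in C^1[0,\infty)$ be convex and nondecreasing. Then
$$
\bE\big[(g-\bE g)\vf(g)\big]\le4\,\bE\vf'(g).
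$$
\end{prop}

\begin{proof}
Let $r_i=(R_ig)_+$. By \eqref{second}, $r_i(x)\le2\int_0^1\bE_{s,x}(D_ig(y))_+\,ds$, so the triangle inequality in $\ell^2$ gives $(\sum_ir_i^2)^{1/2}\le2$ everywhere. By its definition $R_ig$ is odd in $x_i$, whence
$$
R_ig(x)=r_i(x)-r_i(x^{(i)})=2D_ir_i(x).
$$
The operator $D_i$ is self-adjoint, and $D_i(\vf(g))\le\vf'(g)D_ig$ by convexity. Thus \eqref{ftc} and the Cauchy--Schwarz inequality yield
\begin{align*}
\bE\big[(g-\bE g)\vf(g)\big]&=2\,\bE\sum_ir_i\,D_i(\vf(g))\\
&\le2\,\bE\Big[\vf'(g)\sum_ir_i\,(D_ig)_+\Big]\le4\,\bE\vf'(g).\qedhere
\end{align*}
\end{proof}

To apply this to a norm, let $h:\Om_2^n\to E$, fix $x$, and choose a unit functional $\xi\in E^*$ with $\xi(h(x))=\|h(x)\|$. Since $\xi(h(x^{(i)}))\le\|h(x^{(i)})\|$, we have $(D_i\|h\|)(x)\le\xi(D_ih(x))$ for every $i$. Therefore
\begin{equation}
\label{norm}
(M\|h\|)^2(x)\le\sum_i\xi\big(D_ih(x)\big)^2\le\bE_\delta\Big\|\sum_i\delta_iD_ih(x)\Big\|^2.
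\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Let $g=\|f-\bE f\|$, $w=e^{g^2/4e}$ and $m=\sqrt2\,C(E)Q$. We have $\bE g\le m$ by Proposition \ref{mean}, and $Mg\le1$ by \eqref{norm}. Proposition \ref{cov} with $\vf(t)=e^{t^2/4e}$ gives
$$
\bE[gw]-m\,\bE w\le\frac2e\,\bE[gw]\le\frac34\,\bE[gw],
$$
so $\bE[gw]\le4m\,\bE w$. Splitting according to whether $g\le8m$ or not,
$$
\bE w\le e^{16m^2/e}+\frac{\bE[gw]}{8m}\le e^{6m^2}+\frac12\,\bE w.
$$
Hence $\bE w\le2e^{6m^2}\le e^{13\,C(E)^2Q^2}$. The passage to the other convention for the cotype constant is Proposition \ref{conv} below.
\end{proof}

\subsection{Moments, and the two cotype constants}

Let $g\ge0$, $Mg\le1$ and $p\ge2$. Proposition \ref{cov} with $\vf(t)=t^{p-1}$ and H\"older's inequality give $\|g\|_p^2\le\|g\|_p\,\bE g+4p$, and so
\begin{equation}
\label{mom}
\|g\|_p\le\bE g+2\sqrt p.
\end{equation}
Together with Proposition \ref{mean} and \eqref{norm}, this recovers the moment estimates of \cite{BV} up to a universal factor.

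\begin{thm}
\label{moments}
If $E$ has cotype $Q<\infty$ and $f:\Om_2^n\to E$ satisfies \eqref{lip}, then
$$
\big(\bE\|f-\bE f\|^p\big)^{1/p}\le\sqrt2\,C(E)Q+2\sqrt p,\qquad 2\le p<\infty.
$$
\end{thm}

Kahane's inequality compares $C(E)$ with $\tC(E)$ only up to a factor of order $\sqrt Q$. Estimate \eqref{mom} removes this factor.

\begin{prop}
\label{conv}
$C(E)\le6\,\tC(E)$.
\end{prop}

\begin{proof}
Suppose that $\bE\|\sum_{j=1}^k\eps_jz_j\|^2\le1$, and let $l=\lceil Q\rceil$. On $\Om_2^{kl}$ consider
$$
h=\sum_{j=1}^ka_jz_j,\qquad a_j=\frac{x_{j1}+\dots+x_{jl}}l.
$$
The triangle inequality gives $\bE\|h\|\le1$. Since $\sum_j\xi(z_j)^2\le1$ for every unit functional $\xi$, the first inequality in \eqref{norm} gives $M\|h\|\le l^{-1/2}$. Thus $\bE\|h\|^Q\le3^Q$, by \eqref{mom} for $g=\sqrt l\,\|h\|$. The $a_j$ are independent and symmetric, and $\bP\{|a_j|=1\}=2^{1-l}\ge2^{-Q}$. Consequently
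\[
2^{-Q}\sum_j\|z_j\|^Q\le\bE\sum_j\|a_jz_j\|^Q\le\tC(E)^Q\,\bE\|h\|^Q\le\big(3\tC(E)\big)^Q.\qedhere
\]
\end{proof}

\subsection{On sharpness}

The dependence on $C(E)$ can be improved at no cost. By Jensen's inequality the left hand side of \eqref{sparse} is also at most $1$. So the proof of Theorem \ref{main} gives, under the same assumptions, the bound $2e^{6m^2}$ with
$$
m=\int_0^1\min\big\{1,\,C(E)(2s)^{1/Q}\big\}\,\frac{ds}s=Q\log\big(eC(E)\big)+\log2.
$$
Whether the order $Q^2$ in the exponent is necessary is asked in \cite{BV}. We do not settle this question.

\section{An application. A comparison with earlier proofs}
\label{compare}

For $2\le p<\infty$ the Schatten class $S_p$ has cotype $p$ with $\tC(S_p)=1$; see \cite[Proposition 7.1.11]{HVNVW}. If $f:\Om_2^n\to S_p$ satisfies \eqref{lip}, then Theorem \ref{moments} and Proposition \ref{conv} give
$$
\big(\bE\|f-\bE f\|_{S_p}^p\big)^{1/p}\le6\sqrt2\,p+2\sqrt p\le10p.
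$$
This is the order stated in \cite{BV} for $d\times d$ matrices when $p\le\log d$.

\medskip

The proof of Theorem \ref{main} in \cite{BV} applies the log-Sobolev inequality \cite{G} to $\|f\|^{p/2}$, estimates the gradient by separate convexity as in \cite{CE}, solves a differential inequality in $p$, and sums the series of moments. Its initial condition comes from Proposition 4.2 of \cite{IVHV}. That proposition in turn rests on a formula for the gradient of the heat kernel, symmetrization, the Maurey--Pisier contraction principle and Kahane's inequality. One can shorten the argument by applying Herbst's method \cite{L} directly to $\|f-\bE f\|$, but \cite{G}, \cite{IVHV} and a differential inequality are then still needed. (According to \cite{BV}, van Handel also observed the theorem; we have not seen his argument.)

Section \ref{proof} quotes none of these results. In \eqref{first} the signs are already symmetric, so the definition of cotype applies directly. In \eqref{second} the weights are nonnegative and bounded, so a one-sided gradient bound is enough for the covariance estimate. Absorption then replaces both the differential inequality and the series.

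\medskip

There is also a quantitative reason to prove Proposition \ref{mean} directly. For $2\le p\le Q$, Proposition 4.2 of \cite{IVHV} has a constant of order $\tC(E)Q^{3/2}p^{-1/2}$, and its right hand side is the $L^p$ norm of the Rademacher sum. Condition \eqref{lip} controls only the $L^2$ norm. Passing from one to the other by Kahane's inequality costs $\sqrt p$ and leads to the order $Q^{3/2}$ for the mean. Propositions \ref{mean} and \ref{conv} give the order $Q$ that Theorem \ref{main} requires.

\end{document}
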